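# Bounding the Coherence of Pooled Screens with One Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Delivering many sequences to each cell can make a screen more informative. Weinstein et al. (2025) quantify the gain by bounding the coherence of Poisson measurements. We give a shorter, self-contained proof of their theorem. We compute one weighted moment of one Poisson count. A single pointwise inequality then verifies both conditions in the definition of coherence. The resulting bound is smaller than the original, in every dimension and at every multiplicity of infection.

## 1 Introduction

A pooled screen measures the total activity of several molecules at once. Compressed sensing says how many such measurements suffice to recover a sparse signal: the number is proportional to the *coherence* of the design (Candès & Plan, 2011).

Weinstein et al. (2025) apply this theory to their method, LIFT. Sequences fall into $D$ equally likely classes. Each cell receives a Poisson number of sequences, whose mean $\bar m$ is the multiplicity of infection (MOI). Their main theorem, Proposition 5.5, says that testing sequences individually has coherence $D$, while pooling has coherence at most

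$$
16\left(1+2\sqrt{\frac D{\bar m}}+\frac D{\bar m}\right)\log^2\delta,
\qquad
\delta=\max\left\{\left(20\sqrt2\,D^2\sqrt{1-\frac2D+\frac1{\bar m}}\right)^{4},\ 4D^6\right\}.
\tag{1}
$$

Their proof starts from a tail probability, and must then convert it into a tail expectation. In this article, we bound the expectation directly. The probability bound comes with it.

**Overview and contributions.** We describe the argument (Section 2) and compare it with the earlier one (Section 3). We then state the theorem with (1) replaced by the smaller quantity $(1+\sqrt{D/\bar m})^2\log^2(250D^3)$ (Section 4). The whole proof is in Appendix A, and relies on no cited result. Separately, we show that the same calculation removes the logarithm when $1\le\bar m\le D^{1-\varepsilon}$ (Appendix B).

## 2 Weighting the Tail

Let $z\in\mathbb R^D$ be a standardized measurement and let $M=\max_d|z_d|$. To bound the coherence by $T^2$, we must show that the event $M>T$ has small probability, and that it contributes little to the mean of $D^{-1}\|z\|_2^2$. There are two steps.

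*Merge the two requirements.* If $M>T\ge1$, then both $1$ and $D^{-1}\|z\|_2^2$ are at most $M^2$. So it suffices to bound $\mathbb E[M^2\,\mathbb I(M>T)]$.

*Keep the square inside the exponential moment.* For any $b>0$, that expectation is at most $e^{-T/b}\sum_d\mathbb E[z_d^2e^{|z_d|/b}]$. The factor $z_d^2$ is easy to carry, because it is what appears when a moment generating function is differentiated twice. At $b=1+\sqrt{D/\bar m}$, each summand is below an absolute constant.

## 3 Related Work

The model and the theorem are due to Weinstein et al. (2025), whose proof is the only earlier one we know. They import a Poisson tail inequality (Canonne, 2019), relax its exponent, and solve for a threshold that meets the probability requirement. For the expectation requirement they apply Cauchy–Schwarz, expand $\mathbb E\|z\|_2^4$ using independence and the Poisson kurtosis, and solve for a second threshold. The two thresholds produce the maximum in (1). Our proof needs no Poisson tail inequality, no Cauchy–Schwarz and no fourth moment, and it has one threshold.

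Candès & Plan (2011) introduced this notion of coherence and observed that sampling one coordinate at a time gives the value $D$. We include that short calculation. They also treat Gaussian entries through a truncated second moment, and remark that subexponential entries give coherence $\mathcal O(\log^2D)$. The constant in that remark depends on the law of the entries, so it does not give the dependence on MOI.

Our tools are classical. Bounding an indicator by an exponential is the method of Bernstein and Chernoff. Comparing the exponential series with a geometric one is the usual step in proving Bernstein's inequality (see Boucheron et al., 2013, Chapter 2). Moments that multiply a power by an exponential appear, for example, in Sakhanenko (1984). The logarithmic choice of parameter in Appendix B is in the style of Bennett (1962). Our contribution is to apply these tools to a quantity that settles both coherence conditions at once.

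## 4 Theory

### 4.1 Measurement Model

**Assumption 4.1** (Equally likely classes). *Sequence space is partitioned into $V_1,\dots,V_D$. Sequences are drawn independently from a distribution $\mathrm p$ with $\mathrm p(V_d)=1/D$ for every $d$.*

When activity is constant on each class, a measurement is described by the number $a_d$ of its sequences that lie in each $V_d$. We compare two designs, normalized as in the works above.

- *Individual testing.* Draw one sequence, and set $z_d=\sqrt D\,a_d$.
- *Poisson pooling.* Draw $m\sim\mathrm{Poisson}(\bar m)$, then draw $m$ sequences. Set $r=\bar m/D$ and $z_d=(a_d-r)/\sqrt r$.

**Definition 4.2** (Coherence). *Let $z\sim q$ be a random vector in $\mathbb R^D$ with $\mathbb E[zz^\top]=I_D$, and let $M=\max_d|z_d|$. The coherence $\nu_q$ is the least $\nu$ for which*

$$
\mathbb E\big[D^{-1}\|z\|_2^2\,\mathbb I(M^2>\nu)\big]\le\frac1{20}D^{-3/2}
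\qquad\text{and}\qquad
\mathbb P(M^2>\nu)\le D^{-2}.
\tag{2}
$$

These are the conditions used by Weinstein et al. A deterministic bound $M^2\le\nu$ is a special case of them. As in Candès & Plan, we do not require mean zero: the pooled vector is centered, but the individual-testing vector is not.

### 4.2 Efficiency Gain

**Proposition 4.3.** *Let $D\ge1$ and $\bar m>0$. Under Assumption 4.1, individual testing has $\nu_q=D$, and Poisson pooling has*

$$
\nu_q\le\left(1+\sqrt{\frac D{\bar m}}\right)^2\log^2(250D^3).
\tag{3}
$$

*In particular, Poisson pooling satisfies the bound (1).*

The proof is in Appendix A. Unlike (1), the bound (3) has no dependence on $\bar m$ inside the logarithm.

Weinstein et al. interpret their theorem as a coherence of order $D/\bar m$ at low MOI, leaving the logarithm aside. Changing one parameter in our proof makes this exact over a wide range. The next result is a supplement, and is not used for Proposition 4.3.

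**Proposition 4.4.** *Let $D\ge3$, $\bar m\ge1$ and $0<\varepsilon\le1$. Under Assumption 4.1, Poisson pooling satisfies:*

1. *$\nu_q\le324\,\varepsilon^{-2}D/\bar m$ if $\bar m\le D^{1-\varepsilon}$;*
2. *$\nu_q\le324\log D$ if $\bar m\ge D\log D$;*
3. *$\nu_q\ge D/(4\bar m)$ if $\bar m\le D/2$.*

The proof is in Appendix B.

## 5 Discussion

One moment of one count is enough to prove the coherence theorem for LIFT. Bounding that moment directly shortens the proof and improves the result.

**Limitations and assumptions.** As in the original theorem, the classes are fixed, so nothing is claimed about neural feature learning. Passing from coherence to reconstruction error is a separate theorem of Candès & Plan, which we neither use nor reprove. Our constants are not optimized.

**Future directions.** The tail estimate uses only the marginal law of each count. Independence serves only to check that $\mathbb E[zz^\top]=I_D$. The argument may therefore be useful for delivery mechanisms with dependent counts.

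## A Proof of Proposition 4.3

**Individual testing.** Here $z$ is $\sqrt D$ times a uniformly random standard basis vector. So $\mathbb E[zz^\top]=I_D$, and $M^2=\|z\|_2^2=D$ always. At $\nu=D$, both left sides in (2) vanish. For $\nu<D$, the first equals $1$. Hence $\nu_q=D$.

**Poisson pooling.** Conditioning on $m$ gives

$$
\mathbb E\,e^{\sum_dt_da_d}=\mathbb E\Big[\Big(\frac1D\sum_de^{t_d}\Big)^m\Big]=\prod_de^{r(e^{t_d}-1)}.
$$

So the $a_d$ are independent $\mathrm{Poisson}(r)$ variables, and $\mathbb E[zz^\top]=I_D$. The generating function $\mathbb E\,e^{t(a_d-r)}=e^{r(e^t-1-t)}$ is finite for all real $t$. Differentiate it twice and divide by $r$:

$$
\mathbb E\big[z_d^2\,e^{t\sqrt r\,z_d}\big]=\big(e^t+r(e^t-1)^2\big)\,e^{r(e^t-1-t)}.
\tag{4}
$$

Let $b=1+1/\sqrt r$ and $u=1/(1+\sqrt r)<1$, so that $u\sqrt r=1/b$. For $t=\pm u$, comparison with a geometric series gives

$$
|e^t-1|\le\frac u{1-u}=\frac1{\sqrt r},
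\qquad
e^t-1-t\le\frac{u^2}{2(1-u)}\le\frac1{2r}.
$$

So (4) is at most $(e+1)\sqrt e<6.25$ for either sign. Adding the two cases,

$$
\mathbb E\big[z_d^2\,e^{|z_d|/b}\big]\le12.5.
\tag{5}
$$

For any $T$, considering a coordinate that attains the maximum shows

$$
M^2\,\mathbb I(M>T)\le e^{-T/b}\sum_dz_d^2\,e^{|z_d|/b}.
\tag{6}
$$

Take $T=b\log(250D^3)>1$. By (5) and (6),

$$
\mathbb E\big[M^2\,\mathbb I(M>T)\big]\le\frac{12.5\,D}{250D^3}=\frac1{20D^2}.
$$

On the event $M>T$, both $D^{-1}\|z\|_2^2$ and $1$ are at most $M^2$. So at $\nu=T^2$ both left sides in (2) are at most $1/(20D^2)$, and both conditions hold. This proves (3).

Finally, $b^2=1+2\sqrt{D/\bar m}+D/\bar m$ and $250D^3<(4D^6)^4\le\delta^4$. Thus $T^2<16\,b^2\log^2\delta$, which is (1). $\blacksquare$

## B Proof of Proposition 4.4

Let $L=\log D>1$ and $v=\sqrt{L/r}$. Since $\bar m\ge1$, we have $v\le\sqrt{LD}\le D$. This time choose $u=\log(1+v)$ and $b=1/(u\sqrt r)$. For $t=\pm u$,

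$$
e^t\le1+D,\qquad |e^t-1|\le v,\qquad e^t-1-t\le v-\log(1+v)\le\frac{v^2}2.
$$

Since $rv^2=L$, adding the two cases of (4) gives

$$
\mathbb E\big[z_d^2e^{|z_d|/b}\big]\le2(1+D+L)\sqrt D\le4D^{3/2}.
$$

Take $T=9bL$. Then $T\ge9\sqrt L>1$, because $u\le v$. Inequality (6) holds for every $b>0$, so

$$
\mathbb E\big[M^2\,\mathbb I(M>T)\big]\le4D^{5/2}D^{-9}\le\frac1{20D^2},
$$

where the last step uses $D^{9/2}\ge80$. As in Appendix A, it follows that $\nu_q\le T^2=81L^2/(ru^2)$.

If $\bar m\le D^{1-\varepsilon}$, then $v\ge D^{\varepsilon/2}$ and so $u\ge\varepsilon L/2$. This gives part 1.

If $\bar m\ge D\log D$, then $v\le1$ and so $u\ge v/2$. This gives part 2.

For part 3, a cell receives at least one sequence with probability $1-e^{-\bar m}\ge1-e^{-1}>D^{-2}$. When it does, some $a_d\ge1$. Since $r\le1/2$, this forces $M^2\ge(1-r)^2/r\ge1/(4r)$. So the second condition in (2) fails for every $\nu<D/(4\bar m)$. $\blacksquare$
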